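\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\En}{\mathrm{En}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\nil}{\mathrm{nil}}

\begin{document}

\title{Exact Decomposability Conditions for Deterministic Task Automata and the Cost of Checking Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A task automaton is decomposable if it is bisimilar to the parallel composition of its natural projections onto the event sets of $n$ agents. Karimadini and Lin proposed four conditions for the decomposability of a deterministic task, with a test whose cost is exponential in $n$. We show that these conditions are neither sufficient nor necessary, and replace them by two exact conditions that also cover marked states. We then read off from the architecture an exponent $d$ such that, for a deterministic task with $N$ states, only strings of length at most $N^d+2nN$ need to be examined. Decomposability can be decided in time $N^d\log(2N)$, up to a factor polynomial in the numbers of agents and events. For example, if all states are marked and each event belongs to at most two agents, then $d\le3$ for every $n$. For every architecture with a shared event, and a suitable fixed event set having that architecture, the exponent is optimal. This holds unconditionally for the string length, and under the strong exponential time hypothesis for the running time. When the architecture is part of the input, the problem is PSPACE-complete.
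\end{abstract}

\section{INTRODUCTION}

In top-down cooperative control, a global task is written as an automaton and each agent receives the part of it that concerns its own events. In the scheme of Karimadini and Lin \cite{KL2,KLn}, this part is the natural projection, obtained by contracting all transitions on the other events. If the parallel composition of the projections is bisimilar to the task, the task is called decomposable, and the local controllers can be designed separately. Checks of this kind also occur in multi-agent reinforcement learning; see the discussion in \cite{KN}.

Several neighboring problems are well understood. Decomposition up to isomorphism was characterized in \cite{Morin,CMT}. The latter paper also treats bisimilarity when the local automata may be chosen freely among deterministic ones, and the complexity of these problems was studied in \cite{HS}. Separability of a language into its projections \cite{WH} is PSPACE-complete \cite{KM}, as is the related property of coobservability \cite{RW,RYL}. Realizability by determinized projections is studied in \cite{LS}. These results do not settle the question of \cite{KLn}, because contraction can introduce both nondeterminism and new strings. Indeed, two automata with the same language can differ in decomposability. For local automata obtained as quotients, a sufficient condition for bisimilarity is given in \cite{BHP}.

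The main theorem of \cite{KLn} states that a deterministic task with all states marked is decomposable if and only if four conditions $DC1$--$DC4$ hold. Both the test proposed there and the direct construction of the composition take time exponential in the number of agents. Tasks in which only some states are marked are left as an open direction.

This paper corrects that theorem and strengthens it in three ways. Two small examples first show that $DC1$--$DC4$ are neither sufficient nor necessary. Theorem~\ref{main} gives exact conditions for deterministic tasks with any nonempty set of marked states. It also bounds the length of the strings to be examined, and the running time, by an explicit exponent that depends only on which groups of agents share events. When all states are marked, this exponent is at most one more than the largest number of agents sharing an event, whatever the size of the team. Finally, Theorem~\ref{optimal} shows that the exponent cannot be lowered for any architecture with a shared event, provided a group of agents may share several events. The lower bound on string length is unconditional. The one on time assumes the strong exponential time hypothesis (SETH). Under the same hypothesis, Theorem~\ref{nondet} shows that determinism is essential for the speed-up.

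Some of the ideas come from earlier work. Our second condition is an analogue of coobservability \cite{RW}, and checking such a condition by reachability in a product follows \cite{RWi}. The lower bounds start from the intersection problem for finite automata \cite{Kozen,OW}. Hiding the entrance of one automaton from each agent is in the spirit of the reductions in \cite{HS,KM,RYL}. Those reductions choose their own distribution of events. Here the architecture is prescribed, and the reduction has to attain its exact exponent.

Section~\ref{formulation} gives the definitions, the counterexamples and the problem. Section~\ref{results} contains the results, and Section~\ref{conclusion} lists what remains open. The lemmas are proved in the appendices.

\section{PROBLEM FORMULATION}\label{formulation}

\begin{definition}(Automaton)
An automaton is a tuple $A=(Q,q_0,E,\delta,Q_m)$ with finite state set $Q$, initial state $q_0$, finite event set $E$, transition relation $\delta\subseteq Q\times E\times Q$ and marked states $Q_m\subseteq Q$. It is deterministic if $\delta$ is a partial function on $Q\times E$, and \emph{fully marked} if $Q_m=Q$. Its generated and marked languages are $L(A)$ and $L_m(A)$. The set $\En(q)$ consists of the events enabled at $q$, together with an extra symbol $\checkmark$ if $q$ is marked. A \emph{task} $A_S$ is an automaton in which all states are reachable and at least one is marked.
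\end{definition}

The tasks of \cite{KLn} are the fully marked deterministic ones. Agent $i\in\{1,\ldots,n\}$ has a nonempty event set $E_i$, with $E=\bigcup_iE_i$, and $p_i$ erases from a string the events outside $E_i$. We put $\loc(e)=\{i:e\in E_i\}$ and $\loc(\checkmark)=\{1,\ldots,n\}$.

\begin{definition}(Natural projection, \cite{KLn})
Let $\sim_i$ be the least equivalence on the states of $A_S$ that relates the two ends of every transition whose event is outside $E_i$. The automaton $P_i=P_i(A_S)$ has event set $E_i$, the classes $[q]_i$ as states, and initial state $[q_0]_i$. It has a transition $([q]_i,e,[q']_i)$ for each $(q,e,q')\in\delta$ with $e\in E_i$. We mark a class if it contains a marked state.
\end{definition}

\begin{definition}(Parallel composition)
The states of $\|_iA_i$ are tuples of states of the $A_i$. On an event $e$, every factor whose event set contains $e$ takes an $e$-transition, and the other factors do not move. A tuple is initial, or marked, if all its coordinates are.
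\end{definition}

\begin{definition}(Bisimulation, decomposability)
A bisimulation is a relation between states such that related states agree on marking, and each transition of either state is matched by a transition of the other with the same event and a related target. We write $A\cong B$ if some bisimulation relates the initial states. A task $A_S$ is \emph{decomposable} if $A_S\cong\Pi$, where $\Pi:=\|_{i=1}^nP_i$.
\end{definition}

We use the standard fact that parallel composition preserves $\cong$.

\begin{definition}(Witness)
Let $B$ and $D$ have the same event set, with $D$ deterministic. A \emph{witness} for $(B,D)$ is a string that leads $D$ to a state $q$ and can lead $B$ to a state $z$ with $\En(z)\ne\En(q)$.
\end{definition}

Since $D$ is deterministic, a bisimulation relating the initial states must relate every pair of states reached by a common string. If there is no witness, these pairs form a bisimulation. Thus $B\cong D$ exactly when there is no witness. Also, a string generated by only one of $B$ and $D$ has a prefix that is a witness.

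The conditions of \cite[Theorem 1]{KLn} are the following.
\begin{itemize}
\item $DC1$: two events enabled at one state either lie in a common $E_i$ or can be executed from that state in both orders.
\item $DC2$: if $e_1,e_2$ lie in no common $E_i$, then $e_1e_2s$ can be executed from a state exactly when $e_2e_1s$ can.
\item $DC3$: suppose $s,s'$ can be executed from $q$, and their projections to some $E_i\cap E_j$, $i\neq j$, begin with the same event. Then $A_S$, started at $q$, simulates the composition of the projections of the two-branch tree formed by $s$ and $s'$.
\item $DC4$: in each $P_i$, any two successors of a state under the same event generate the same language.
\end{itemize}

\begin{example}\label{notsuff}($DC1$--$DC4$ are not sufficient)
Let $E_1=\{a,b,e,c_1\}$ and $E_2=\{a,b,e,c_2\}$, and take the fully marked task
\[
q_0\xrightarrow{a}q_1,\qquad q_0\xrightarrow{b}q_2,\qquad q_1\xrightarrow{c_1,\,e}q_3,\qquad q_2\xrightarrow{c_2,\,e}q_3 .
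\]
The only pair of events in no common $E_i$ is $c_1,c_2$. These are never enabled together or in succession, so $DC1$ and $DC2$ hold. The language $L$ generated from each of the four states satisfies $L=p_1^{-1}p_1(L)\cap p_2^{-1}p_2(L)$. A projection of a tree generates only projections of the strings of the tree, so $DC3$ follows. The projection $P_1$ merges $q_2$ with $q_3$, and $P_2$ merges $q_1$ with $q_3$. Both are deterministic, so $DC4$ holds.

However, both merged states have an $e$-loop. Hence $\Pi$ generates $aee\notin L(A_S)$, and the task is not decomposable. The example applies equally to the two-agent theorem in the preprint of \cite{KL2}. Splitting $q_3$ into four leaves gives a decomposable task with the same language.
\end{example}

\begin{example}\label{notnec}($DC4$ is not necessary)
Let $E_1=\{a,b,c,f\}$ and $E_2=\{a,b,f\}$, and take the fully marked task
\[
q_0\xrightarrow{c}q_1\xrightarrow{a}q_3,\qquad q_0\xrightarrow{f}q_2\xrightarrow{c}q_3,\qquad q_0\xrightarrow{a}q_4,\qquad q_2\xrightarrow{b}q_4 .
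\]
In $P_2$, the initial class $\{q_0,q_1\}$ has the $a$-successors $\{q_2,q_3\}$ and $\{q_4\}$. Only the first enables $b$, so $DC4$ fails. But $P_1=A_S$, the automaton $P_2$ follows the class of the true state until $a$ occurs, and $A_S$ stops after $a$. So the task is decomposable.
\end{example}

\begin{problem}
Find conditions that are necessary and sufficient for the decomposability of a deterministic task with marked states. Determine how the cost of checking them depends on the way the agents share events.
\end{problem}

We assume that the $E_i$ are pairwise distinct. For deterministic tasks nothing is lost: equal event sets give equal projections, and deleting a duplicate does not change the criterion of Lemma~\ref{local}, whose proof does not use this assumption.

\begin{definition}(Architecture and its exponents)\label{arch}
The \emph{type} of an event $e$ is $\loc(e)$, and the \emph{architecture} is $\mathcal T=\{\loc(e):e\in E\}$. An agent is \emph{principal} if its event set is not properly contained in that of another agent. A \emph{component} is a connected component of the graph that joins agents sharing an event. For a component $C$, let $\gamma_C$ be the number of its principal agents, and let $\kappa_C$ be the largest number of them that share one event. Put
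\[
(\omega_C,\mu_C)=
\begin{cases}
(1,1), & |C|=1,\\
(2,2), & |C|\ge2,\ \gamma_C=1,\\
(\min\{\kappa_C+1,\gamma_C\},\ \gamma_C), & \gamma_C\ge2,
\end{cases}
\]
and let $\omega=\max_C\omega_C$ and $\mu=\max_C\mu_C$.
\end{definition}

All these notions depend only on $\mathcal T$. The principal agents of a component are connected among themselves, because each agent on a path can be replaced by a principal agent that has all its events. In particular, $\gamma_C\geq2$ implies $\kappa_C\ge2$.

\section{TASK DECOMPOSITION FOR $n$ AGENTS}\label{results}

For a deterministic task and $s\in L(A_S)$, let $q_s$ be the state reached by $s$. Let $X_i(s)$ be the set of states that $P_i$ can reach by $p_i(s)$. This set contains $[q_s]_i$.

\begin{theorem}\label{main}
A deterministic task $A_S$ with $N$ states is decomposable if and only if the following hold for all $s\in L(A_S)$ and $e\in E\cup\{\checkmark\}$:
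\begin{itemize}
\item $TC1$: if $e\in\En(q_s)$, then $e\in\En(x)$ for all $i\in\loc(e)$ and all $x\in X_i(s)$;
\item $TC2$: if $e\notin\En(q_s)$, then there is a principal agent $i\in\loc(e)$ such that $e\notin\En(x)$ for all $x\in X_i(s)$.
\end{itemize}
Let $d=\omega$ if $A_S$ is fully marked, and $d=\mu$ otherwise. Then it suffices to check the conditions for $|s|\le N^d+2nN$, and decomposability can be decided in time $(n|E|)^{O(1)}N^d\log(2N)$.
\end{theorem}

\begin{IEEEproof}
The proof uses four lemmas. For a union $C$ of components, write $E_C=\bigcup_{i\in C}E_i$ and $\Pi_C=\|_{i\in C}P_i$. The first lemma describes witnesses one agent at a time.

\begin{lemma}\label{local}
Let $C$ be a union of components, and let $D$ be a deterministic automaton over $E_C$ with $L(D)\subseteq L(A_S)$. A string $s\in L(D)$ is a witness for $(\Pi_C,D)$ if and only if $TC1$ or $TC2$ fails at $s$ for some $e\in E_C\cup\{\checkmark\}$. Here $q_s$ is read in $D$, and only agents of $C$ are considered.
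\end{lemma}

The second lemma shows that comparison with a deterministic automaton costs an additive term and no extra factor.

\begin{lemma}\label{short}
Let $B$ have $M$ states, and let $D$ be deterministic with at most $N$ states. If $(B,D)$ has a witness, it has one of length at most $M+N$.
\end{lemma}

Next we separate the components. For a component $C$, let $A_C$ be the automaton over $E_C$ obtained from $A_S$ by keeping only the transitions on $E_C$. A state is marked in $A_C$ if, in $A_S$, it can reach a marked state by a possibly empty string of events outside $E_C$. The automaton $\hat A=\|_CA_C$ is deterministic.

\begin{lemma}\label{components}
(a) If $(\Pi_C,A_C)$ has a witness of length $\ell$, then $(\Pi,A_S)$ has one of length at most $\ell+N$.

(b) If $\hat A\ncong A_S$, then $(\hat A,A_S)$ has a witness of length at most $2nN+1$. Whether $\hat A\cong A_S$ can be decided in time $(n|E|)^{O(1)}N\log(2N)$.
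\end{lemma}

\begin{lemma}\label{onecomp}
If $\Pi_C\ncong A_C$, then $(\Pi_C,A_C)$ has a witness of length at most $N^d+N$. Whether $\Pi_C\cong A_C$ can be decided in time $(n|E|)^{O(1)}N^d\log(2N)$.
\end{lemma}

Lemma~\ref{local}, with all agents and $D=A_S$, identifies the failures of $TC1$ and $TC2$ with the witnesses for $(\Pi,A_S)$. This proves the first assertion.

If $\Pi_C\ncong A_C$ for some $C$, then Lemmas~\ref{onecomp} and \ref{components}(a) give a witness for $(\Pi,A_S)$ of length at most $N^d+2N$. Otherwise $\Pi\cong\hat A$, so $(\Pi,A_S)$ and $(\hat A,A_S)$ have the same witnesses, and Lemma~\ref{components}(b) applies. This proves the length bound. It also shows that $A_S$ is decomposable exactly when $\hat A\cong A_S$ and $\Pi_C\cong A_C$ for all $C$, which gives the time bound.
\end{IEEEproof}

\begin{remark}(Meaning of the conditions)
By $TC1$, no local run makes an agent refuse a legal event. By $TC2$, each illegal event is refused by one agent on all of its local runs. Example~\ref{notsuff} violates $TC2$ at $s=ae$.

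Suppose each $P_i$ is bisimilar to a deterministic automaton, as $DC4$ requires. Then all states in $X_i(s)$ have the same set $\En$, and $TC1$ is automatic. Condition $TC2$ then says that for each state $q$ and each $e\notin\En(q)$, some $i\in\loc(e)$ has $e\notin\En([q]_i)$. This is a separation condition of the kind used in \cite{Morin,CMT,BHP}.
\end{remark}

\begin{example}\label{exps}(Exponents)
Place $n\ge3$ agents on the vertices of a connected graph, such as a line or a grid. Give each agent private events, and each edge events shared by its two ends. Then $\omega=3$ and $\mu=n$.

If $n\ge2$ and one agent has all events, then $\omega=\mu=2$.

If the types are the $n\geq2$ singletons and the whole team, then $\omega=\mu=n$. On this architecture language separability can be decided in polynomial time \cite{KMS}.
\end{example}

The next theorem shows that the exponents are the right ones. We use SETH and the exponential time hypothesis (ETH) \cite{IP} only through the following consequences for satisfiability of CNF formulas with $\nu$ variables and $m$ clauses. Under SETH, there is no algorithm with running time $2^{\theta\nu}(\nu+m)^{O(1)}$ for any $\theta<1$. Under ETH, there is some $\theta>0$ for which no such algorithm exists.

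\begin{theorem}\label{optimal}
Let $\mathcal T$ be an architecture in which some event is shared. Consider either the fully marked deterministic tasks with $d=\omega$, or all deterministic tasks with $d=\mu$. There is a fixed event set with architecture $\mathcal T$ over which the following hold.
\begin{enumerate}
\item For some $c>0$ and arbitrarily large $N$, there are indecomposable tasks with $N$ states that satisfy $TC1$ and $TC2$ at all strings shorter than $cN^d$.
\item Under SETH, decomposability cannot be decided in time $O(N^{d-\eta})$ for any $\eta>0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $D_1,\ldots,D_k$ range over complete deterministic automata on $\{0,1\}$ with all states reachable, and put $\Lambda=\bigcap_lL_m(D_l)$. A \emph{$k$-fold encoding} is a linear-time map from such tuples to tasks over a fixed event set with architecture $\mathcal T$, with two properties. First, the task is decomposable exactly when $\Lambda=\emptyset$. Second, if the task is deterministic, every witness for $(\Pi,A_S)$ is at least as long as a shortest word of $\Lambda$. We construct a $d$-fold encoding, in most cases from the following object.

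\begin{definition}(Trigger)
Let $J$ be a set of at least two principal agents in one component, and let $j\in J$. Take a finite set $\Gamma$ of events whose types belong to $\mathcal T$ and meet $J$. For each $i\in J$, take an automaton $G_i$ over $\Gamma_i=\{e\in\Gamma:i\in\loc(e)\}$ with two distinguished states $y_i^0,y_i^1$. For $\beta\in\{0,1\}^J$, let $G(\beta)$ be $\|_{i\in J}G_i$ started at $y^\beta=(y_i^{\beta_i})_i$. Write $\mathbf 0,\mathbf 1$ for the constant vectors and $\chi_l$ for the $l$-th unit vector. These data form a \emph{trigger on $J$} if
\begin{itemize}
\item[(T1)] $G(\beta)\cong G(\beta')$ whenever $\beta,\beta'\ne\mathbf 1$ and $\beta_j=\beta'_j$;
\item[(T2)] $G(\mathbf 1)\ncong G(\chi_j)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{embed}
A trigger on $J$ yields a $|J|$-fold encoding. Its tasks are deterministic if all $G_i$ are deterministic, and fully marked if all $G_i$ are fully marked.
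\end{lemma}

\begin{lemma}\label{nested}
A component with $|C|\ge2$ and $\gamma_C=1$ yields a $2$-fold encoding by fully marked deterministic tasks.
\end{lemma}

Choose a component $C$ that attains $d$. Since $d\ge2$, we have $|C|\geq 2$. If $\gamma_C=1$, use Lemma~\ref{nested}. Otherwise use one of three deterministic triggers, each with $|J|=d$. They have no transitions other than those listed.

\textbf{Case 1: arbitrary marking, $d=\gamma_C$.} Let $J$ consist of all principal agents of $C$, with any $j\in J$, and let $\Gamma=\emptyset$. Mark $y_i^1$ but not $y_i^0$. Then $G(\beta)$ has no transitions, and its initial state is marked only for $\beta=\mathbf 1$.

\textbf{Case 2: fully marked, $d=\kappa_C=\gamma_C$.} Take $J$ and $j$ as in Case 1, and an event $e$ whose type contains $J$. Put an $e$-loop on each $y_i^1$. Then $G(\beta)$ enables $e$ only for $\beta=\mathbf 1$.

\textbf{Case 3: fully marked, $d=\kappa_C+1\le\gamma_C$.} Take an event $e$ whose type contains $\kappa_C$ principal agents of $C$, and call this set of agents $I$. The principal agents of $C$ are connected, so some type contains an agent $i_0\in I$ and a principal agent $j\notin I$. Let $b$ be an event of that type, and let $J=I\cup\{j\}$. Note that $j\notin\loc(e)$.
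\begin{itemize}
\item $G_j$ has a $b$-loop at $y_j^1$.
\item $G_{i_0}$ has a $b$-loop at $y_{i_0}^0$, and a $b$-transition from $y_{i_0}^1$ to a third state with loops on $b$ and $e$.
\item For the other $i\in I$, $G_i$ has an $e$-loop at $y_i^1$. If $i\in\loc(b)$, it also has $b$-loops at both states.
\end{itemize}
If $\beta_j=0$, then $G(\beta)$ cannot move. If $\beta_j=1$ and $\beta\ne\mathbf 1$, it generates $b^*$. Only $G(\mathbf 1)$ generates $be$. So (T1) and (T2) hold.

We now have a $d$-fold encoding in every case. For assertion 1, given $m\ge2$, let $m_l$ be the least power of the $l$-th prime that is at least $m$. Let $D_l$ have $m_l$ states and accept the words whose length is $-1$ modulo $m_l$. The task has $N=O(m)$ states. The shortest word of $\Lambda$ has length $\prod_lm_l-1\ge m^d-1$. This gives the bound, and $N$ tends to infinity with $m$ by Theorem~\ref{main}.

For assertion 2, we recall the standard reduction behind the SETH bound for intersection \cite{OW}. Split the $\nu$ variables of a formula into $d$ blocks of size at most $\lceil\nu/d\rceil$. An input word consists of an assignment followed by $d$ bits for each of the $m$ clauses. The automaton $D_l$ stores its position and the values in block $l$. It checks the length, that each group of $d$ bits contains a $1$, and that the $l$-th bit of a group is $1$ only if block $l$ satisfies the clause. It has $2^{\nu/d}(\nu+m)^{O(1)}$ states, and $\Lambda\neq\emptyset$ exactly when the formula is satisfiable. An $O(N^a)$ algorithm with $a\ge1$ would therefore decide satisfiability in time $2^{a\nu/d}(\nu+m)^{O(1)}$. Under SETH this forces $a\ge d$.
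\end{IEEEproof}

\begin{corollary}\label{dichotomy}
(a) Assume ETH. On a class of architectures, decomposability of fully marked deterministic tasks is decidable in polynomial time if and only if $\omega$ is bounded on the class. For all deterministic tasks the same holds with $\mu$.

(b) If the architecture is part of the input, decomposability of deterministic tasks is PSPACE-complete, even for fully marked tasks.
\end{corollary}

\begin{IEEEproof}
(a) If the exponent is bounded, use Theorem~\ref{main}. Otherwise a polynomial algorithm would give, by the last reduction, running time $2^{a\nu/d}(\nu+m)^{O(1)}$ for a fixed $a$ and arbitrarily large $d$. This contradicts ETH.

(b) A witness and its run can be guessed one event at a time, so the problem is in PSPACE by Savitch's theorem. Deciding whether $\Lambda=\emptyset$ is PSPACE-complete when $k$ is part of the input \cite{Kozen}. Apply Case 2 to the architecture whose types are $J=\{1,\ldots,k\}$ and the sets $J\setminus\{l\}$. The last paragraph of Appendix~\ref{appembed} shows that the construction is then polynomial in $k$ as well.
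\end{IEEEproof}

Example~\ref{exps} shows that marked states raise the exponent of a line of agents from $3$ to $n$. Nondeterminism has the same effect.

\begin{theorem}\label{nondet}
Let $\mathcal T$ have a component with $\gamma\ge2$ principal agents, and assume SETH. Over some fixed event set with architecture $\mathcal T$, decomposability of fully marked nondeterministic tasks with $M$ states and transitions cannot be decided in time $O(M^{\gamma-\eta})$ for any $\eta>0$.
\end{theorem}

\begin{IEEEproof}
We need one more trigger.
\begin{lemma}\label{relay}
If a component has at least two principal agents, there is a fully marked, possibly nondeterministic, trigger on the set of all of them.
\end{lemma}
Lemma~\ref{embed} now gives a $\gamma$-fold encoding, and the reduction from satisfiability applies unchanged.
\end{IEEEproof}

Finally, the top-down design theorem \cite[Theorem 2]{KLn} holds with the new conditions, and it extends to marked states.

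\begin{corollary}
Let a deterministic task $A_S$ satisfy $TC1$ and $TC2$. Suppose the closed loop of each agent $i$, over $E_i$, is bisimilar to $P_i$. Then the composition of the closed loops is bisimilar to $A_S$. In particular, it marks $L_m(A_S)$, and it is nonblocking if $A_S$ is.
\end{corollary}

\begin{IEEEproof}
The composition is bisimilar to $\Pi$, and $\Pi\cong A_S$ by Theorem~\ref{main}. Bisimilar states mark the same strings.
\end{IEEEproof}

\section{CONCLUSION}\label{conclusion}

Conditions $TC1$ and $TC2$ characterize the decomposable deterministic tasks, with or without unmarked states. On each architecture with a shared event, the worst-case length of the strings to be examined has exponent $\omega$ for fully marked tasks and $\mu$ in general. Under SETH the same exponents govern the running time.

The lower bounds concern arbitrary task automata, as in \cite{KLn}, and use several events of the same type. The hard instances need not be minimal, and those with unmarked states need not be nonblocking. We have not determined whether either restriction lowers the exponents. For nondeterministic tasks, Theorem~\ref{nondet} matches the direct $O(M^n\log M)$ method when the architecture is connected and all agents are principal. We leave their exact exponent open when some event sets are nested.

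\appendices

\section{Proof for Lemma \ref{local}}

The states that $\Pi_C$ can reach by $s$ form the product $\prod_{i\in C}X_i(s)$, and each factor is nonempty. For such a state $z$, we have $e\in\En(z)$ exactly when $e\in\En(z_i)$ for all $i\in\loc(e)\cap C$. Hence all these states have $e$ in $\En$ exactly when the conclusion of $TC1$ holds. None has $e$ in $\En$ exactly when some $i\in\loc(e)\cap C$ satisfies $e\notin\En(x)$ for all $x\in X_i(s)$.

It remains to make this agent principal. Take a principal $j$ with $E_i\subseteq E_j$. Then $j\in\loc(e)\cap C$, and $\sim_j$ refines $\sim_i$. The map $[q]_j\mapsto[q]_i$ sends transitions on $E_i$ to transitions and collapses those on $E_j\setminus E_i$. So it sends $X_j(s)$ into $X_i(s)$. Moreover, $e\in\En([q]_j)$ implies $e\in\En([q]_i)$. Therefore $j$ has the required property too.

\section{Proof for Lemma \ref{short}}

Take a shortest witness $s$ with a corresponding run of $B$, and suppose $|s|>M+N$. The run is in the same state $z$ after two prefixes $s_1,s_2$ with $|s_1|<|s_2|\le M$. Let $q_1,q_2$ be the states of $D$ after these prefixes.

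If $q_1$ and $q_2$ are bisimilar, deleting the segment between the two prefixes gives a shorter witness. Otherwise, by partition refinement \cite{Moore}, some string $t$ with $|t|<N$ can be executed from both and leads them to states with different sets $\En$. If $B$ can execute $t$ from $z$, then $s_1t$ or $s_2t$ is a witness. If it cannot, a prefix of $s_1t$ is a witness. Each of these strings is shorter than $s$, a contradiction.

\section{Proof for Lemma \ref{components}}

\textbf{Part (a).} Let $s\in L(A_C)$ lead $\Pi_C$ to $z$, and suppose $(\Pi,A_S)$ has no witness of length at most $|s|+N$. We show that $z$ and the state $q_s$ of $A_C$ have the same set $\En$. They enable the same events of $E_C$, because $s$ is not a witness for $(\Pi,A_S)$.

Suppose $z$ is marked. Take $w\in L_m(A_S)$ with $|w|<N$, and erase its events in $E_C$ to obtain $t$. The agents outside $C$ can follow $t$ to the marked classes $[q_w]_i$. So $st$ can lead $\Pi$ to a marked state. No prefix of $st$ is a witness, hence $st\in L_m(A_S)$, and $q_s$ is marked in $A_C$.

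Conversely, suppose $q_s$ is marked in $A_C$. Then $st\in L_m(A_S)$ for some $t$ over $E\setminus E_C$ with $|t|<N$. This string can lead $\Pi$ to a state whose $C$-part is $z$. That state must be marked, so $z$ is marked.

\textbf{Part (b).} Let the components be $C_1,\ldots,C_c$. The automata $A_{C_t}$ are computed by backward graph search. Deterministic automata are bisimilar exactly when their generated languages agree and their marked languages agree. A string on which either pair differs has a prefix, possibly itself, that is a witness.

Let $K$ be either language of $A_S$, and let $K_t$ be the corresponding language of $A_{C_t}$. We must compare $K$ with the shuffle of $K_1,\ldots,K_c$. Since every string can be sorted by components, the two are equal exactly when
\begin{enumerate}
\item $K$ is closed under exchanging adjacent events of different components, and
\item $K\cap E_{C_1}^*\cdots E_{C_c}^*=K_1\cdots K_c$.
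\end{enumerate}

The first property says that $ab$ and $ba$ act identically on the minimal complete automaton of $K$ whenever $a,b$ belong to different components. That automaton has at most $N+1$ states. If the property fails, there are strings $uabv$ and $ubav$ with $|u|\le N$ and $|v|\le N-1$, exactly one of which is in $K$. The shuffle contains both or neither, so it differs from $K$ on one of them.

Both languages in the second property have complete deterministic automata with at most $cN+1$ states. These automata record the current component and one state of $A_S$ or of $A_{C_t}$. If the languages differ, they do so on a sorted string of length at most $2cN$ \cite{Moore}. On that string $K$ differs from the shuffle.

The minimization and the equivalence tests take time $(n|E|)^{O(1)}N\log(2N)$ by partition refinement \cite{PT}.

\section{Proof for Lemma \ref{onecomp}}

The projections are computed by graph search. Each of $A_C$ and the $P_i$ has at most $N$ states and at most $N$ transitions per event. So a composition of $k$ of them has at most $N^k$ states and at most $N^k$ transitions per event. Reachability in it, and its bisimilarity with $A_C$, can be decided in time $(n|E|)^{O(1)}N^k\log(2N)$ \cite{PT}.

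If $|C|=1$, this observation and Lemma~\ref{short} prove the claim. Let $|C|\ge2$, so that $d\ge2$, and apply Lemma~\ref{local} with $D=A_C$. A failure of $TC1$ for agent $i$ is the reachability of a bad pair of states in $A_C\|P_i$. If such a pair is reachable, it is reachable in fewer than $N^2$ steps.

Suppose now that $TC1$ always holds. There are two ways to check $TC2$.

First, let $\Pi'_C$ be the composition of the projections of the principal agents of $C$. Its event set is $E_C$. By the first paragraph of the proof of Lemma~\ref{local}, the failures of $TC2$ are exactly the witnesses for $(\Pi'_C,A_C)$. This is a bisimilarity test with $\gamma_C$ factors, and Lemma~\ref{short} gives the length bound $N^{\gamma_C}+N$.

Second, if $A_S$ is fully marked, then so is $A_C$, and $TC2$ can fail only for an event $e\in E_C$. Compose $A_C$ with the projections of the principal agents in $\loc(e)$. A failure for $e$ is a reachable state at which $A_C$ disables $e$ and all other factors enable it. There are at most $\kappa_C+1$ factors, so the length bound is $N^{\kappa_C+1}$.

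Use the second method if $A_S$ is fully marked and $\kappa_C+1<\gamma_C$, and the first otherwise. The number of factors is then at most $d$.

\section{Proof for Lemma \ref{embed}}\label{appembed}

Let $C$ be the component containing $J$, and index the input automata by $l\in J$. The task runs a single $D_l$, chosen by agent $j$. In $\Pi$, however, each agent $i\in J$ will be able to run its own $D_i$ on the same input.

\textbf{Construction.} Besides $\Gamma$, introduce a \emph{reset} event $u_\tau$ of type $\tau$ for each $\tau\in\mathcal T$. This makes the architecture exactly $\mathcal T$. Events of agents outside $C$ will label no transition. The projections of those agents consist of one marked state, and we ignore them.

For $i\in J$, form $R_i$ by adding two states $\ast$ and $\dagger$ to $G_i$. The state $\ast$ is marked and has a loop on each event of $\Gamma_i$. Each $u_\tau$ with $i\in\tau$ leads from every state of $R_i$ to $\dagger$. For $i\in C\setminus J$, let $R_i$ be a single marked state with loops on all trigger and reset events of $i$. For such $i$, the names $y_i^0,y_i^1,\ast,\dagger$ all denote this state.

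Define a labeled graph $H$. Its \emph{control nodes} are new nodes $h_l$, $l\in J$, and the states of the $D_l$. Its \emph{terminal nodes} are tuples of states of the $R_i$, $i\in C$. Its edges are:
\begin{itemize}
\item an edge labeled $\vdash$ from $h_l$ to the initial state of $D_l$;
\item the transitions of each $D_l$, labeled $0$ and $1$;
\item an edge labeled $\dashv$ from each state of $D_l$, leading to $y^{\chi_l}$ if that state is accepting and to $y^{\mathbf 0}$ otherwise;
\item an edge labeled $\#_\rho$ from $h_j$ to $\rho$, for each tuple $\rho$ with at most one coordinate different from $\ast$.
\end{itemize}

Since $C$ is connected, there is a sequence of types $\tau_1,\ldots,\tau_r$ with union $C$ such that consecutive types intersect and $j\in\tau_1\cap\tau_r$. For each label $\sigma$, introduce distinct events $\sigma^{(1)},\ldots,\sigma^{(r)}$ of these types. Call $\phi(\sigma)=\sigma^{(1)}\cdots\sigma^{(r)}$ the \emph{broadcast} of $\sigma$, and extend $\phi$ to words.

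For $i\in C$, let $B_i$ consist of $R_i$, the control nodes, and a fresh path labeled $p_i(\phi(\sigma))$ for each $\sigma$-edge of $H$. If the edge ends at a terminal node $\rho$, the path ends at $\rho_i$. The states outside $R_i$, and the state $\dagger$ for $i\in J$, are marked if the trigger is fully marked and unmarked otherwise.

For a control node $h$, write $\mathbf h=(h,\ldots,h)$. Let $B$ be the part of $\|_{i\in C}B_i$ reachable from the tuples $\mathbf h_l$. For each $l\in J\setminus\{j\}$, introduce an event $c_l$ whose type contains $j$ but not $l$. Such a type exists because $j$ is principal. The task $A_S$ is $B$ with initial state $\mathbf h_j$ and the additional transitions $\mathbf h_j\xrightarrow{c_l}\mathbf h_l$. It inherits determinism and full marking from the trigger.

\textbf{Step 1: broadcasts do not overlap.} Suppose all agents are at control nodes that have a $\sigma$-edge. After $\sigma^{(1)}\cdots\sigma^{(t)}$ with $1\le t<r$, the event $\sigma^{(t+1)}$ is enabled. No other broadcast event is. A first event is blocked by $j$, which has not finished its path. An event $\sigma'^{(t')}$ with $t'>1$ requires an agent of $\tau_{t'-1}\cap\tau_{t'}$ to stand between $\sigma'^{(t'-1)}$ and $\sigma'^{(t')}$. This forces $\sigma'=\sigma$ and $t'=t+1$. For the same reason, the only broadcast events enabled at a tuple of control nodes are first events.

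Trigger and reset events involve only agents that have already arrived in $R_i$. They therefore commute with the rest of the current broadcast. Hence every state of $B$ is reached from some $\mathbf h$ by a prefix of one broadcast, possibly all of it, followed by such events. For a fixed trigger, $A_S$ thus has size linear in that of the $D_l$, and it can be built in linear time.

\textbf{Step 2: the projections.} We claim that two states of $B$ are $\sim_i$-equivalent within $B$ exactly when they have the same $i$-th coordinate. Events outside $E_i$ preserve that coordinate. Conversely, let $q$ have $i$-th coordinate $x$. We connect $q$, by events outside $E_i$, to a state that depends only on $x$.
\begin{itemize}
\item Let $x$ lie inside the path of a $\sigma$-edge from $h$, just after $\sigma^{(t)}$. By Step 1, $q$ is reached by such events from the state to which $\sigma^{(1)}\cdots\sigma^{(t)}$ leads $\mathbf h$.
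\item Let $x$ be a control node $h$. If $i$ has not begun the current broadcast, such events lead from $\mathbf h$ to $q$. If it has finished, they lead from $q$ to $\mathbf h$.
\item Let $x\in R_i$. Complete the broadcast, and then fire every $u_\tau$ with $\tau\subseteq C$ and $i\notin\tau$. Each $l\in J\setminus\{i\}$ is principal, so it belongs to one of these types. We reach the tuple with $x$ in position $i$ and $\dagger$ elsewhere.
\end{itemize}
This proves the claim.

Every state and transition of $B_i$ occurs in $B$. For the paths this holds because all states of the $D_l$ are reachable. For a state $x$ of $R_i$, use the tuple with $x$ in position $i$ and $\ast$ elsewhere. It allows all transitions of $x$, and it is marked if $x$ is. So the $i$-th projection of $B$ is isomorphic to $B_i$, including the marking.

It follows that $P_i(A_S)$ is obtained from $B_i$ as follows. For each $l\neq j$, identify $h_l$ with $h_j$ if $c_l\notin E_i$, and add $h_j\xrightarrow{c_l}h_l$ otherwise. In particular, nothing is identified in $P_j$, while $h_i$ is identified with $h_j$ in $P_i$ for $i\in J\setminus\{j\}$.

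\textbf{Step 3: comparison of $\Pi$ with $A_S$.} Both systems initially enable the events $c_l$, $\vdash^{(1)}$ and $\#_\rho^{(1)}$. Agent $j$ blocks every $c_l$ after the first step. After a $c_l$, both systems enable only $\vdash^{(1)}$. Step 1 applies to $\Pi$ as well. After $\#_\rho^{(1)}$ the two systems evolve identically.

During the broadcast of $\vdash$, the task enters some $D_l$. In $\Pi$, each agent $i$ enters some $D_{\lambda(i)}$, and $\lambda(j)=l$. Every state of every $D_l$ has the same three outgoing labels $0,1,\dashv$. So the two systems have the same sets $\En$ until $\dashv^{(1)}$ occurs.

Suppose $\dashv^{(1)}$ occurs after the input $v\in\{0,1\}^*$. In $\Pi$, agent $i\in J$ is then bound for $y_i^{\beta_i}$, where
\[
\beta_i=1\iff\lambda(i)=i\ \text{ and }\ v\in L_m(D_i).
\]
Let $K_i$ be the automaton over $E_i$ consisting of the rest of the path $p_i(\phi(\dashv))$, redirected to the state $\ast$ of $R_i$. Let $K=\|_{i\in C}K_i$, which is independent of $v$ and $\lambda$. Discard the paths that, by Step 1, can no longer be entered. Agent $i$ is then bisimilar to $K_i\|G_i$ with $G_i$ started at $y_i^{\beta_i}$, or to $K_i$ if $i\notin J$. Indeed, $K_i$ blocks the trigger events before arrival and after a reset, and allows them in between. The markings agree by our convention. Hence the state of $\Pi$ is bisimilar to $K\|G(\beta)$.

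In the same way, the state of $A_S$ is bisimilar to $K\|G(\beta')$, where $\beta'$ is defined with $\lambda\equiv l$. We have $\beta'_j=\beta_j$. Also $\beta'\ne\mathbf 1$, since it has at most one nonzero entry. If $v\notin\Lambda$, then $\beta\ne\mathbf 1$, and the two states are bisimilar by (T1).

Suppose $\Lambda=\emptyset$. Relate two states if they are bisimilar or are reached by a common string without $\dashv^{(1)}$. By the above this is a bisimulation, so $A_S$ is decomposable. For a deterministic task, the same analysis shows that every witness contains $\phi(v)$ for some $v\in\Lambda$.

Suppose instead that $v\in\Lambda$. The string $\phi({\vdash}\,v\,{\dashv})$ leads $A_S$ only to $y^{\chi_j}$. By Step 2 we may choose $\lambda(i)=i$ for all $i\in J$, so it can lead $\Pi$ to $y^{\mathbf 1}$. If $A_S\cong\Pi$, these two states are bisimilar. They remain so when all reset transitions are deleted. This gives $G(\mathbf 1)\cong G(\chi_j)$, contrary to (T2), and proves the lemma.

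\textbf{Size for Corollary~\ref{dichotomy}(b).} There we take $r=1$ and $\tau_1=J$. The edges of $H$ reach $O(k)$ terminal tuples. The only trigger event is a loop, and after any reset all but at most one coordinate equal $\dagger$. So $A_S$ has $O(k)$ events, and $O(k)$ states besides those of the $D_l$.

\section{Proof for Lemma \ref{nested}}

Let $j$ be the principal agent of $C$. It belongs to every type within $C$. Choose another agent $i\in C$ and types $\tau,\tau'\subseteq C$ with $i\in\tau\setminus\tau'$. Take events $\vdash,0,1,\dashv,\#,b$ of type $\tau$, an event $c$ of type $\tau'$, and one unused event of every other type.

The task is fully marked. It consists of $D_1$, $D_2$ and five states $q_0,\ldots,q_4$, with
\[
q_0\xrightarrow{c}q_1,\qquad q_0\xrightarrow{\#}q_2,\qquad q_2\xrightarrow{c}q_3,\qquad q_2\xrightarrow{b}q_4 .
\]
The event $\vdash$ leads from $q_0$ and $q_1$ to the initial states of $D_1$ and $D_2$, respectively. The event $\dashv$ leads from the accepting states of $D_1$ to $q_2$, from the rejecting states of $D_2$ to $q_3$, and from all other states of $D_1$ and $D_2$ to $q_4$.

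Since $P_j$ is a copy of $A_S$ and unused events are never enabled, $TC2$ holds. Condition $TC1$ holds for the agents in $\tau\cap\tau'$, whose projections are also copies of $A_S$. It is trivial for agents outside $\tau\cup\tau'$. An agent in $\tau'\setminus\tau$ sees only $c$. That event is legal only before any $c$ has occurred, and the agent's initial class enables it. So $TC1$ holds for these agents too.

For an agent in $\tau\setminus\tau'$, the projection merges just $q_0$ with $q_1$ and $q_2$ with $q_3$. Its only nondeterministic choice is between $D_1$ and $D_2$, and all their states enable $0,1,\dashv$. Thus $TC1$ can fail only for the event $b$ at a string ${\vdash}\,v\,{\dashv}$ with $v\in L_m(D_1)$. It fails there exactly when the run through $D_2$ ends in $q_4$, that is, when $v\in L_m(D_2)$. So the witnesses are exactly the strings ${\vdash}\,v\,{\dashv}$ with $v\in\Lambda$.

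\section{Proof for Lemma \ref{relay}}

Let $J$ be the set of principal agents of the component. Choose a walk $i_0,\ldots,i_m$ in $J$ that visits all of $J$, with consecutive agents sharing a type. For $1\le t\le m$, the events of \emph{level} $t$ are $a_t,g_t,f_t^1,f_t^2,f_t^3$, all of a type containing $i_{t-1}$ and $i_t$. Level $m+1$ has one event $a_{m+1}$, of a type containing $i_m$. Level $0$ is empty.

We describe fully marked trees by terms: $\nil$ has no transition, $a.U$ performs $a$ and continues as $U$, and $+$ is choice. Subsets of $\{1,2,3\}$ are written as strings of digits. Put
\[
\langle U,S\rangle_t=g_t.U+\sum_{k\in S}f_t^k.\nil .
\]
Let $F_m=\nil$ and $T_m=V_m=a_{m+1}.\nil$. For $1\le t\le m$, let
\begin{align*}
F_{t-1}&=\sum_{S\in\{123,\,12,\,13\}}a_t.\langle\nil,S\rangle_t,\\
T_{t-1}&=F_{t-1}+a_t.\langle\nil,\emptyset\rangle_t,\qquad
V_{t-1}=F_{t-1}+a_t.\langle\nil,2\rangle_t .
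\end{align*}
Given $\beta\in\{0,1\}^J$, let $W_t=V_t$ if $\beta_{i_t}=1$, and $W_t=F_t$ otherwise. Put $Y_0=W_0$ and, for $1\le t\le m$,
\[
Y_t=a_t.\langle W_t,1\rangle_t+a_t.\langle T_t,12\rangle_t+a_t.\langle T_t,23\rangle_t+\sum_{S\subseteq\{1,2,3\}}a_t.\langle F_t,S\rangle_t .
\]
The event set of $Y_t$ consists of levels $t$ and $t+1$. That of $F_t,T_t,V_t,W_t$ is level $t+1$.

The tree $Y_t$ depends only on $\beta_{i_t}$. Let $G_i$, started at $y_i^{\beta_i}$, be the composition of the $Y_t$ with $i_t=i$. Add loops at all its states for the events of $\Gamma_i$ outside the event sets of these $Y_t$. Then $G(\beta)\cong Y_0\|\cdots\|Y_m$.

Let $Z_t=Y_{t+1}\|\cdots\|Y_m$, with $Z_m$ the empty composition. We prove by downward induction that there are automata $\mathsf F_t\ncong\mathsf T_t$, independent of $\beta$, such that $F_t\|Z_t\cong\mathsf F_t$, $T_t\|Z_t\cong\mathsf T_t$, and
\[
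W_t\|Z_t\cong\mathsf W_t:=
\begin{cases}
\mathsf T_t,&\text{if }\beta_{i_t}=\cdots=\beta_{i_m}=1,\\
\mathsf F_t,&\text{otherwise.}
\end{cases}
\]
This is clear for $t=m$. Assume it for some $t\ge1$, and let $U$ be one of $F_{t-1},T_{t-1},V_{t-1}$. Initially $U\|Z_{t-1}$ enables only $a_t$. Suppose $U$ moves to $\langle\nil,S\rangle_t$ and $Y_t$ moves to $\langle U',S'\rangle_t$. The result is bisimilar to $\langle U'\|Z_t,\,S\cap S'\rangle_t$. Up to bisimilarity, the successors are therefore as follows.
\begin{itemize}
\item For $U=F_{t-1}$, they are all $\langle\mathsf F_t,S\rangle_t$, together with $\langle\mathsf T_t,S\rangle_t$ for $S\in\{1,2,3,12,23\}$. The first summand of $Y_t$ contributes only $\langle\mathsf W_t,1\rangle_t$, which the other summands already supply for either value of $\mathsf W_t$.
\item For $U=T_{t-1}$, they are the same together with $\langle\mathsf T_t,\emptyset\rangle_t$. This successor is bisimilar to none of the former ones, since $\mathsf T_t\ncong\mathsf F_t$.
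\item For $U=V_{t-1}$, they are those of the first case together with $\langle\mathsf W_t,\emptyset\rangle_t$.
\end{itemize}
The first two lists do not depend on $\beta$, and they define $\mathsf F_{t-1}\ncong\mathsf T_{t-1}$. The third list equals the second if $\mathsf W_t=\mathsf T_t$, and the first otherwise. By the definition of $W_{t-1}$, this completes the induction.

At $t=0$ we obtain $G(\mathbf 1)\cong\mathsf T_0$, and $G(\beta)\cong\mathsf F_0$ for all $\beta\ne\mathbf 1$. So (T1) and (T2) hold for any $j\in J$.

\end{document}
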